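\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Sampling Cost of High-Biased Estimators\\ for Backward SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual Monte Carlo methods for backward SDEs give estimators that are biased high for every terminal condition and unbiased when their input is exact. In two models with sublinear generator, we determine how many evaluations of a bounded terminal condition any algorithm with these two properties needs in the worst case. Fix a small root mean square error and require a deterministic budget. For a path-dependent problem with horizon $T$ and $J\to\infty$ time steps, the answer is of exact order $\exp(\gamma\sqrt{TJ})$, where $\gamma$ is a Gaussian width of the generator. For the Markovian problem with generator $L|z|$ in dimension $d\to\infty$, it is of exact order $\exp(2L\sqrt{dT})$. There we also find the sharp exponent when a small bias at the exact input is tolerated. Up to a polynomial factor, the two lower bounds persist for random budgets measured in $L^2$. They fail in $L^q$ for every $q<2$: we construct estimators with both properties whose $L^q$-cost at fixed accuracy is polynomial in $J$, respectively $d$.
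\\[0.2cm] \emph{Keywords:} Backward stochastic differential equations, information relaxation, Monte Carlo, complexity, logarithmic Sobolev inequality
\\[0.2cm] \emph{AMS subject classifications:} 65C05, 65C30, 65Y20, 93E20
\end{abstract}

\section{Introduction}

Primal-dual simulation is a standard way to assess a numerical solution of a high-dimensional dynamic program. A policy yields an estimator that is biased low, a martingale penalty yields one that is biased high, and independent copies of the two give a confidence interval. The appeal of the dual estimator rests on two properties. By weak duality its bias is nonnegative, however poor the input approximation is. By strong duality the bias vanishes when the input is exact. Bender, G\"artner and Schweizer \cite{BGS} iterate the dual construction for discretized backward stochastic differential equations (BSDEs). Their iteration keeps both properties and terminates after at most $J$ steps on a grid with $J$ intervals, but each step adds a layer of nested simulation. One may hope that a better iteration, regression or allocation of samples would offer the same guarantees at moderate cost.

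Our main result rules this out as long as the number of samples is fixed in advance. We consider arbitrary adaptive algorithms that learn a $[0,1]$-valued terminal condition through point evaluations, have both properties, and achieve a fixed small root mean square error. For the scheme of \cite{BGS} with a sublinear generator and a path-dependent terminal condition, the optimal worst-case number of evaluations is of order $\exp(\gamma\sqrt{TJ})$, where $\gamma$ is the Gaussian width of the set of drifts. For the continuous-time Markovian problem with generator $L|z|$ on $\R^d$, it is of order $\exp(2L\sqrt{dT})$. In the second model we also allow a bias $\eta$ at the exact input. The exponent of the cost caused by the two requirements then becomes
\begin{equation}\label{Psi}
 \Psi(d,\eta)=2L\sqrt{dT\,\tanh\Big(\frac{\log(1/\eta)}{2d}\Big)},\qquad \Psi(d,0)=2L\sqrt{dT},
\end{equation}
up to an additive constant and in the parameter range of Theorem \ref{main}.

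The pairing of high- and low-biased estimators is due to \cite{BG}. Martingale duals were introduced for optimal stopping in \cite{R,HK,AB}, for general control problems in \cite{BSS}, and for BSDEs in \cite{BSZ}; see \cite{ACLLS,LY} for recent developments. Dual iterations and their finite termination are studied in \cite{CG,BGS,CMLY}. The error estimates of \cite{BSZ} concern generators that do not depend on $z$. For gradient-dependent equations, \cite{HN} proves a lower bound for one particular method, the multilevel Picard scheme, while \cite{PT} gives a tractability result by nonlinear Monte Carlo. We know of no earlier quantitative lower bound that isolates the cost of a one-sided bias for BSDEs. The closest in spirit are the non-existence theorems for nonnegative unbiased estimators in \cite{JT}, which also couple the runs of an algorithm on two inputs that rarely differ.

Our second contribution is a way around the lower bound. If the number of evaluations is random and is measured in $L^q$, there is a sharp threshold at $q=2$. For $q\ge2$ the cost remains exponential in $\sqrt J$, respectively $\sqrt d$. For $q<2$, any accurate estimator can be given both properties at an additional cost that is polynomial in the inverse accuracy and independent of $J$, respectively $d$. The construction uses a randomly truncated series, as in \cite{McL,RG,JT}. Its running time is heavy-tailed, which matters for parallel computation \cite{WBG}, and our lower bound shows that this cannot be avoided.

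These are worst-case statements. The lower bounds are proved at the zero input, where every control is optimal. For the time-discrete problem we also give a version that covers convex Lipschitz generators, does not refer to an input, and assumes linear growth of the estimator in place of strong duality.

Section \ref{sec setup} describes the two models and states the main theorem. Section \ref{sec lower} gives a general lower bound, and Section \ref{sec upper} the constructions. Sections \ref{sec A} and \ref{sec B} show that they match in the two models. Section \ref{sec impl} supplies the unconstrained estimator on which the constructions are built.

\section{Setup}\label{sec setup}

Let $\cX$ be a Euclidean space with a probability measure $P$, and let $\cG$ be the set of Borel functions $g:\cX\to[0,1]$. We write $\mu(g)=\int g\,d\mu$. In both models, the initial value of the BSDE with terminal function $g$ is
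\[
 Y(g)=\sup_{Q\in\mathcal Q}Q(g)
\]
for a family $\mathcal Q$ of sub-probability measures. In particular,
\begin{equation}\label{sublin}
 |Y(g)-Y(\tilde g)|\le Y(|g-\tilde g|).
\end{equation}
We fix $L,T>0$ and denote by $W$ a Brownian motion in $\R^d$.

\subsubsection*{Model A: a time-discrete BSDE}

Fix $d$ and a compact set $\cK$ of pairs $(R,a)\in[0,\infty)\times\R^d$ with $|a|\le L$. Let $[\,\cdot\,]$ denote componentwise truncation at $\pm c_*$, where $c_*>0$ and $c_*|a|_1<1$ on $\cK$. With $\Delta=T/J$ and the increments $\Delta W_j$ on the equidistant grid, put
\[
 \beta_j=\big(1,[\Delta W_j]/\Delta\big),\qquad G(y,z)=\max_{(R,a)\in\cK}(a\cdot z-Ry),\qquad F(y,z)=y+\Delta\, G(y,z).
\]
We consider the dynamic program of \cite{BGS},
\begin{equation}\label{DP}
 Y_j=F(E_j[\beta_{j+1}Y_{j+1}]),\qquad Y_J=\xi=g(\Delta W_1,\dots,\Delta W_J),
\end{equation}
and set $Y(g)=Y_0$. Here $\cX=\R^{dJ}$ and $P$ is the law of the increments. We take $J$ so large that the weights $w_{(R,a)}(x)=1-R\Delta+a\cdot[x]$ are nonnegative. By backward induction,
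\[
 Y(g)=\sup E\Big[\xi\prod_{j=1}^Jw_{k_{j-1}}(\Delta W_j)\Big],
\]
where the supremum runs over adapted $\cK$-valued processes $(k_j)$. We assume that
\[
 \gamma:=E\Big[\max_{(R,a)\in\cK}a\cdot W_1\Big]>0 ,
\]
which holds as soon as $\cK$ contains two different drifts $a$.

\subsubsection*{Model B: a Markovian BSDE in high dimension}

Here $\cX=\R^d$, $P$ is the law of $W_T$, and
\[
 Y(g)=\sup_{|a|\le L}E\Big[g(W_T)\exp\Big(\int_0^Ta_t\,dW_t-\frac12\int_0^T|a_t|^2dt\Big)\Big],
\]
with $a$ progressively measurable. This is the initial value of the BSDE with generator $L|z|$. We use the following classical fact \cite[Sections IV.3--IV.4]{FS}. If $g\in C_b^3$, then
\begin{equation}\label{HJB}
 \partial_tu+\tfrac12\Delta_x u+L|\nabla u|=0,\qquad u(T,\cdot)=g,
\end{equation}
has a solution $u\in C_b^{1,2}([0,T]\times\R^d)$, and $\inf g\le u\le\sup g$ and $u(0,0)=Y(g)$.

The size of the problem is $D=J$ in Model A and $D=d$ in Model B. Positive constants $c,C$ may change from line to line. They may depend on $L,T$, on the fixed data $d,\cK,c_*$ of Model A, and on exponents such as $q$. They never depend on $D$, $\eps$, $\eta$ or the terminal functions.

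\begin{lem}\label{holder}
In both models, $Y(g)\le e^{L^2T/(2\delta)}P(g)^{1-\delta}$ for all $g\in\cG$ and $\delta\in(0,1)$.
\end{lem}
\begin{proof}
For $s\geq 1$, each controlled density has $s$-th moment at most $e^{s^2L^2T/2}$. This is standard in Model B. In Model A it follows from $0\le w_{(R,a)}(x)\le e^{a\cdot[x]}$ and $Ee^{sa\cdot[\Delta W_j]}\le e^{s^2L^2\Delta/2}$; the latter holds because symmetric truncation decreases the hyperbolic cosine. Now apply H\"older's inequality with $s=1/\delta$ and use $g\le1$.
\end{proof}

\subsubsection*{Estimators and their cost}

An \emph{estimator} knows the model but not $g$. It draws a random seed and evaluates $g$ at successive points. The next point, the decision to stop and the output are measurable functions of the seed and of the values seen so far. It stops after $\tau(g)<\infty$ evaluations almost surely and returns a real number $A(g)$. Its \emph{error} is $\sup_{g\in\cG}\|A(g)-Y(g)\|_{L^2}$. For $1\le q\le\infty$, its \emph{$q$-cost} is $\sup_{g\in\cG}\|\tau(g)\|_{L^q}$. All other computations are free.

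An \emph{input} is a function $\tilde g\in\cG$ that is known together with its value $Y(\tilde g)$. Approximate solutions give rise to such pairs. For instance, if $G$ does not depend on $y$, an approximation $\tilde Y$ to \eqref{DP} determines the terminal condition $\tilde Y_J+\sum_{j<J}(\tilde Y_j-F(E_j[\beta_{j+1}\tilde Y_{j+1}]))$, whose value is exactly $\tilde Y_0$.

\begin{defi}
Let $\eta\ge0$. An estimator is \emph{$\eta$-tight at the input $\tilde g$} if
\[
 E[A(g)]\ge Y(g)\quad\text{for all }g\in\cG,\qquad\text{and}\qquad E[A(\tilde g)]\le Y(\tilde g)+\eta .
\]
Let $\sN_q(\eps,\eta)$ be the supremum over $\tilde g$ of the infimal $q$-cost of estimators that are $\eta$-tight at $\tilde g$ and have error at most $\eps$. Let $\sN(\eps)$ be the least $\infty$-cost of an estimator with error at most $\eps$, with no condition on its bias.
\end{defi}

\begin{exmp}\label{covered}
The upper bound of \cite{BSZ,BGS} is the mean of $\theta_0$, where
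\begin{equation}\label{theta}
 \theta_j=F\big(\beta_{j+1}\theta_{j+1}-(M_{j+1}-M_j)\big),\qquad\theta_J=\xi,
\end{equation}
for a martingale $M$. Start from $M=0$, or from a least-squares approximation computed from evaluations of $g$. Perform any number of the nested improvement steps of \cite[Section 5.2]{BGS} with any fixed sample sizes, and average over outer paths. The result is biased high, since the simulated penalties are martingales in an enlarged filtration. If $g=0$, every quantity in the computation vanishes. So this estimator is $0$-tight at $\tilde g=0$ and has finite $\infty$-cost.
\end{exmp}

\begin{thm}\label{main}
In Model A let $\eta=0$ and $S=e^{\gamma\sqrt{TJ}}$. In Model B let $\eta\in[0,1)$ and $S=e^{\Psi(d,\eta)}$, with $\Psi$ as in \eqref{Psi}. Let $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] For $q\in(2,\infty]$ there is $\eps_0>0$ such that, whenever $\eps\le\eps_0$, $\eta\le\eps/5$ and $S\ge1/\eps$,
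\[
 c\,\frac S\eps\ \le\ \sN_q(\eps,\eta)\ \le\ \sN(\eps/5)+C\,\frac S\eps .
\]
\item[(ii)] For $\eta=0$ and all large $D$, we have $\sN_2(\eps,0)\ge cS/(D\log D)$.
\item[(iii)] For $q\in[1,2)$ and $s>2/(2-q)$, we have $\sN_q(\eps,0)\le\sN(\eps/5)+C\eps^{-s}$.
\item[(iv)] For every $\eps$ there is $k$, independent of $D$, such that $\sN(\eps)\le kD^k$.
\end{enumerate}
\end{thm}

Thus, for fixed small $\eps$ and $D\to\infty$, the cost $\sN_q(\eps,0)$ is of exact order $S/\eps$ if $q>2$, equals $S^{1+o(1)}$ if $q=2$, and is polynomial in $D$ if $q<2$.

\section{Lower bounds on the cost}\label{sec lower}

A perturbation of the input that is rarely detected can still raise the value considerably. A tight estimator must then return a large number whenever it detects it. We superpose many such perturbations, so that detecting exactly one of them becomes a typical event.

A \emph{test family of density $\varrho\in(0,1]$} is a jointly measurable random function $h\ge 0$ on $\cX$, independent of the seed, such that $\Pr(h(x)\ne0)\le\varrho$ for every $x$. All runs of an estimator are coupled through the same seed. Let $\cH$ be the event that the run on the zero function evaluates a point at which $h\ne0$. Off $\cH$, the runs on $0$ and $h$ coincide. On $\cH$, the run on $h$ sees a nonzero value.

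\begin{lem}\label{super}
Let $K\ge1$, and let $h^K$ be the pointwise maximum of $n=\lceil1/(2K\varrho)\rceil$ independent copies of $h$. For every measurable $f\ge0$,
\[
 E\big[f(A(h),\tau(h));\ \cH,\ \tau(h)\le K\big]\le4K\varrho\;E\big[f(A(h^K),\tau(h^K))\big].
\]
\end{lem}
\begin{proof}
Call the copies $h_1,\dots,h_n$. Let $\mathcal E_i$ be the event that the run on $h_i$ makes at most $K$ evaluations, that it sees a nonzero value, and that all $h_j$ with $j\ne i$ vanish at all points it evaluates. On $\mathcal E_i$ the runs on $h_i$ and $h^K$ coincide, and $h_i$ is the only copy that is nonzero at some point of this run. Hence the events $\mathcal E_i$ are disjoint. Given the seed and $h_i$, and when the first two conditions hold, the third has probability at least $1-(n-1)K\varrho\ge1/2$. The expectation on the right is therefore at least $n/2$ times the left-hand side, and $2/n\le4K\varrho$.
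\end{proof}

\begin{prop}\label{lower}
Let $h$ be a $\cG$-valued test family of density $\varrho$, and put
\[
 S_-=\big(E[Y(h)]-\eta\big)/\varrho .
\]
Suppose that an estimator is $\eta$-tight at $0$, has error at most $\eps\le1$, and has $q$-cost at most $N$, where $N\ge1$. Then
\[
 S_-\le C(\eps N+\sqrt N)\quad\text{if }q>2,\qquad S_-\le CN\log(2/\varrho)\quad\text{if }q=2 .
\]
\end{prop}
\begin{proof}
Tightness gives $S_-\le B:=(E[A(h)]-E[A(0)])/\varrho$. Given the seed, $\cH$ has probability at most $\varrho\,\tau(0)$. Since $Y(0)=0$, the Cauchy--Schwarz inequality gives $E[|A(0)|;\cH]\le\varrho\eps N$. Hence
\begin{equation}\label{B}
 B\le\eps N+\varrho^{-1}E[|A(h)|;\cH].
\end{equation}
We may assume $q<\infty$. Let $b$ be an upper bound for $\|A(h^K)\|_{L^2}$ over all $K\ge N$. Lemma \ref{super} shows that $E[|A(h)|;\cH,\tau(h)\le N]\le4N\varrho b$. For $k\ge1$, apply the lemma with $K=2^kN$ and $f(a,\tau)=|a|1_{\{\tau>K/2\}}$. By the Cauchy--Schwarz and Markov inequalities,
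\begin{equation}\label{dyadic}
 E\big[|A(h)|;\ \cH,\ 2^{k-1}N<\tau(h)\le2^kN\big]\le4N\varrho\, b\;2^k\,2^{-(k-1)q/2}.
\end{equation}

Let $q>2$. Multiplying $h$ by an independent Bernoulli variable scales the numerator and the denominator of $B$ by the same factor. In bounding $B$ we may thus assume $\varrho\le1/N$. For $K\ge N$, Lemma \ref{holder} with $\delta=1/2$ then gives
\[
 E[Y(h^K)^2]\le C\,E[P(h^K)]\le Cn\varrho\le C/N .
\]
So we can take $b=\eps+C/\sqrt N$. The bounds \eqref{dyadic} are summable, and \eqref{B} gives the claim.

For $q=2$, take $b=2$ and sum \eqref{dyadic} up to $k_*=\lceil\log_2(1/\varrho)\rceil$. The remainder satisfies $E[|A(h)|;\tau(h)>2^{k_*}N]\le2\cdot2^{-k_*}\le2\varrho$.
\end{proof}

\section{Construction of high-biased estimators}\label{sec upper}

Fix an input $\tilde g$, and write $\tilde y=Y(\tilde g)$ and $h=|g-\tilde g|$. For a probability measure $\nu$, \emph{tossing a $\nu$-coin} means drawing $x$ from $\nu$ and declaring success with probability $h(x)$. This costs one evaluation and succeeds with probability $\nu(h)$. Let $\hat Y$ be an estimator with error at most $\eps\le 1$ and $\infty$-cost $\sN(\eps)$, independent of all coins.

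\subsubsection*{A fixed number of evaluations}

\begin{prop}\label{upper}
Suppose that $\eta\le\eps$ and that a probability measure $\nu$ and a number $S_+$ satisfy
\begin{equation}\label{dom}
 Y(g)\le\eta+S_+\,\nu(g)\qquad\text{for all }g\in\cG .
\end{equation}
Then $\sN_\infty(5\eps,\eta)\le\sN(\eps)+\lceil S_+/\eps\rceil$.
\end{prop}
\begin{proof}
Toss $n=\lceil S_+/\eps\rceil$ $\nu$-coins. Return $\hat Y+2\eps$ if at least one succeeds, and $\tilde y+\eta$ otherwise. For $g=\tilde g$ the output is $\tilde y+\eta$.

In general, let $m=\nu(h)$ and $p_0=(1-m)^n\le e^{-nm}$. By \eqref{sublin} and \eqref{dom}, $|Y(g)-\tilde y|\le\eta+\eps nm$. Hence
\[
 E[A(g)]-Y(g)\ge(1-p_0)\eps-p_0\,\eps nm\ge\eps\big(1-e^{-nm}(1+nm)\big)\ge0 .
\]
Moreover, $\sqrt{p_0}\,(2\eta+\eps nm)\le3\eps$. So the mean square error is at most $9\eps^2+9\eps^2$.
\end{proof}

A very small bias at the exact input already removes the dependence of the additional cost on $D$. The growth rate that appears is the one known from the integrability theory of BSDEs \cite{HT}.

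\begin{cor}\label{slack}
In both models, if $0<\eta\le\min\{\eps,e^{-2L^2T}\}$, then
\[
 \sN_\infty(5\eps,\eta)\le\sN(\eps)+C\eps^{-1}\exp\big(L\sqrt{2T\log(1/\eta)}\big).
\]
\end{cor}
\begin{proof}
Let $\ell=\log(1/\eta)$ and $\delta=L\sqrt{T/(2\ell)}\le1/2$. Lemma \ref{holder} reads $Y(g)\le\eta^\delta(S_+P(g))^{1-\delta}$ with
\[
 \log S_+=L\sqrt{2T\ell}/(1-\delta)\le L\sqrt{2T\ell}+2L^2T .
\]
The arithmetic-geometric mean inequality gives \eqref{dom} with $\nu=P$.
\end{proof}

\subsubsection*{A random number of evaluations}

The lower bound exploits that, after one detection, the estimator cannot tell how rare the perturbation is. With a random budget it can wait for a second detection. The wait may be long, but it is seldom needed.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $r=q-1$, and define $\delta\in(0,1/2)$ by $2-q-2\delta=2/s$. Put $C_\delta=e^{L^2T/(2\delta)}$. Write $(1-x)^{-\delta}=\sum_{k\ge0}c_kx^k$, so that $0<c_k\le C(k+1)^{\delta-1}$. We use $P$-coins, set $m=P(h)$, and proceed in three stages.
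\begin{enumerate}
\item Toss $n$ coins. If at least one succeeds, return $\hat Y+\eps$.
\item Otherwise toss one more coin. If it fails, return $\tilde y$.
\item Otherwise draw $K\in\{0,1,\dots,\infty\}$ with $\Pr(K\ge k)=(k+1)^{-r}$. Toss coins until one succeeds or $K$ of them have failed. If $U$ failures occurred, return
\[
 \tilde y+C_\delta\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{k=0}^Uc_k(k+1)^r .
\]
\end{enumerate}
If $m=0$, and in particular if $g=\tilde g$, the output is almost surely $\tilde y=Y(g)$. Let $m>0$. In stage 3 we have $\Pr(U\ge k)=(1-m)^k(k+1)^{-r}$, so $E[\Sigma]=m^{-\delta}$. Given that stage 2 is reached, the mean output is therefore $\tilde y+C_\delta m^{1-\delta}$. This is at least $Y(g)$ by \eqref{sublin} and Lemma \ref{holder}. Since also $E[\hat Y]+\eps\ge Y(g)$, the estimator is $0$-tight.

For $v>r$,
\begin{equation}\label{Umom}
 E[(U+1)^v]\le C\sum_{k\ge0}(k+1)^{v-r-1}(1-m)^k\le Cm^{r-v}.
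\end{equation}
We have $\Sigma\le C(U+1)^{r+\delta}$. By \eqref{Umom} with $v=2r+2\delta$, the mean square error is at most
\[
 4\eps^2+C(1-m)^n\big(m^{2-2\delta}+m\cdot m^{-r-2\delta}\big)\le4\eps^2+Ce^{-nm}m^{2/s}\le4\eps^2+Cn^{-2/s}.
\]
This is at most $25\eps^2$ for $n=\lceil C\eps^{-s}\rceil$.

Stages 1 and 2 use at most $\sN(\eps)+n+1$ evaluations. Stage 3 is reached with probability at most $m$ and uses at most $U+1$. By \eqref{Umom} with $v=q$, the $q$-th moment of its cost is at most $Cm\cdot m^{-1}=C$. Replacing $\eps$ by $\eps/5$ finishes the proof.
\end{proof}

\section{The time-discrete problem}\label{sec A}

To prove parts (i) and (ii) of Theorem \ref{main}, we need a test family and a measure $\nu$ for which $S_-$ and $S_+$ are of the same order. In Model A, the relevant quantity is the total mass of the least measure that dominates $\mathcal Q$,
\[
 S_J=\big(E[w^*(\Delta W_1)]\big)^J,\qquad w^*=\max_{k\in\cK}w_k .
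\]
In universal coding such a mass is known as a Shtarkov sum \cite{Sh}.

\begin{prop}\label{modelA}
In Model A, $\log S_J=\gamma\sqrt{TJ}+O(1)$, and \eqref{dom} holds with $\eta=0$ and $S_+=S_J$. For large $J$ there is a $\cG$-valued test family with $E[Y(h)]\ge c\varrho S_J$ and $\log(1/\varrho)\le CJ\log J$.
\end{prop}
\begin{proof}
In each coordinate $|x-[x]|\le x^2/c_*$. Hence $E[w^*(\Delta W_1)]=1+\gamma\sqrt\Delta+O(\Delta)$, which gives the first claim. Every controlled density is bounded by $\prod_jw^*(\Delta W_j)$. This gives the second claim, where $d\nu/dP$ is this product divided by $S_J$.

Choose a $\sqrt\Delta$-net $k_1,\dots,k_n$ in $\cK$ with $n\le CJ^{(d+1)/2}$. Partition $\R^d$ into Borel sets $O_1,\dots,O_n$ such that $w_{k_i}=\max_lw_{k_l}$ on $O_i$. Draw $(i_1,\dots,i_J)$ uniformly from $\{1,\dots,n\}^J$, and let $h$ be the indicator of $O_{i_1}\times\dots\times O_{i_J}$. This family has density $\varrho=n^{-J}$. Bounding $Y(h)$ from below by the deterministic control $(k_{i_1},\dots,k_{i_J})$, we get
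\[
 \frac{E[Y(h)]}\varrho\ge\sum_{i_1,\dots,i_J}\prod_{j=1}^JE\big[(w_{k_{i_j}}1_{O_{i_j}})(\Delta W_j)\big]
 =\Big(E\max_lw_{k_l}(\Delta W_1)\Big)^J .
\]
Since $w^*(x)-\max_lw_{k_l}(x)\le\sqrt\Delta\,(\Delta+|x|)$, the last expectation is at least $E[w^*(\Delta W_1)]-C\Delta$. Its $J$-th power is thus at least $cS_J$.
\end{proof}

\subsubsection*{General convex generators}

The pathwise bound \eqref{theta} is valid without any a priori bound on $\xi$, and it grows only linearly in $\xi$. These two features lead to the same obstruction, even without strong duality or sublinearity.

\begin{thm}\label{growth}
In \eqref{DP}, replace $G$ by a convex Lipschitz function $\bar G$ whose recession function $\lim_{\lambda\to\infty}\bar G(\lambda\,\cdot)/\lambda$ is the generator of Model A. Denote the initial value by $\bar Y(g)$. Suppose that an estimator makes at most $N\ge1$ evaluations and that, for some $b_0,b_1\ge0$ and all bounded Borel $g\ge0$,
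\[
 E[A(g)]\ge\bar Y(g),\qquad E|A(g)|\le b_0+b_1\sup g .
\]
Then, for large $J$, we have $b_1\ge c\,e^{\gamma\sqrt{TJ}}/N$, whatever the value of $b_0$.
\end{thm}
\begin{proof}
Let $h$ be the finite test family of Proposition \ref{modelA}. Lemma \ref{super}, applied to $\lambda h$ with $K=N$, gives
\[
 E[\bar Y(\lambda h)]\le E|A(0)|+E[|A(\lambda h)|;\cH]\le b_0+4N\varrho\,(b_0+b_1\lambda).
\]
The functions $\bar G(\lambda\,\cdot)/\lambda$ are equi-Lipschitz, so they converge to $G$ locally uniformly. By backward induction, $\bar Y(\lambda h)/\lambda\to Y(h)$. Dividing by $\lambda$ and letting $\lambda\to\infty$ yields $c\varrho S_J\le4N\varrho b_1$.
\end{proof}

Convexity gives $\bar G(v+v')-\bar G(v)\le G(v')$. Hence the true value satisfies $|\bar Y(g)-\bar Y(0)|\le\sup g$. Similarly, for a fixed martingale $M$, a change of $\xi$ changes $\theta_0$ in \eqref{theta} by at most $\prod_jw^*(\Delta W_j)$ times as much. So $\theta_0$ satisfies the hypotheses with $N=1$ and $b_1=S_J$. In this sense the pathwise bound of \cite{BSZ} is optimal, up to a constant, among estimators that use one evaluation. No iteration of it that uses $N$ evaluations can reduce $b_1$ by more than a factor $CN$.

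\begin{exmp}
The funding problem in \cite[Section 6]{BGS} has a generator as in Model A, with $\cK=\{(R,-(\mu-R)\sigma^{-1}\mathbf 1):R\in\{R^l,R^b\}\}$. Hence
\[
 \gamma=(R^b-R^l)\,|\sigma^{-1}\mathbf 1|/\sqrt{2\pi}.
\]
The correlations $0.3$ and $-0.3$ used there give $\gamma\approx0.18$ and $\gamma\approx0.29$. For $T=1/4$ and $J=40$, the factor $e^{\gamma\sqrt{TJ}}$ is about $1.8$ and $2.5$. The obstruction is thus mild on these grids, which is consistent with the tight bounds reported in \cite{BGS}. It grows under grid refinement, with the interest rate spread and with the maturity.
\end{exmp}

\section{The Markovian problem in high dimension}\label{sec B}

We turn to Model B. With $\zeta=\eta^{1/d}$, formula \eqref{Psi} reads
\[
 \Psi(d,\eta)=2L\sqrt{dT\,\frac{1-\zeta}{1+\zeta}} .
\]

\subsubsection*{A test family of balls}

We use the indicator of a ball with a random center and steer towards that center. Drifts of this type are familiar from sharp bounds on transition densities \cite{QZ}.

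\begin{prop}\label{balls}
For every $\varrho\in(0,1)$ there is a $\cG$-valued test family of density $\varrho$ with $E[Y(h)]\ge c\varrho\,e^{\Psi(d,\varrho)}$.
\end{prop}
\begin{proof}
Put $\zeta=\varrho^{1/d}$, $c_0=3\sqrt T+LT$ and $m(r)=\sqrt{r^2+dT}$. By continuity, there is $r_0>0$ such that $r_1:=m(r_0)+c_0$ satisfies $r_0/r_1=\zeta$. Write $\mathbb B_r$ for the centered ball of radius $r$. Let $y$ be uniform on $\mathbb B_{r_1}$, and let $h$ be the indicator of $y+\mathbb B_{r_0}$. This family has density $(r_0/r_1)^d=\varrho$.

Let $V(x)=L\sqrt{|x|^2+T}$ and use the control $a_t=-\nabla V(W_t-y)$. Under the controlled measure, $X=W-y$ starts at $-y$ and solves $dX=-\nabla V(X)\,dt+dB$ for a Brownian motion $B$. This diffusion is reversible with respect to $e^{-2V(x)}dx$. Therefore
\begin{equation}\label{rev}
 |\mathbb B_{r_1}|\;E[Y(h)]\ge\int_{\mathbb B_{r_1}}{\Pr}_x(|X_T|\le r_0)\,dx
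 =\int_{\mathbb B_{r_0}}E_v\big[e^{2V(X_T)-2V(v)};\,|X_T|\le r_1\big]dv .
\end{equation}

Fix $v\in\mathbb B_{r_0}$. The variable $|v+B_T|^2$ has mean $m(|v|)^2$ and variance $4T|v|^2+2dT^2\le4Tm(|v|)^2$. It follows that $E(|v+B_T|-m(|v|))^2\le4T$. Also $|X_T-v-B_T|\le LT$ when $X_0=v$. By Chebyshev's inequality, $\big||X_T|-m(|v|)\big|\le c_0$ with probability at least $1/2$. On this event $|X_T|\le r_1$ and, since $m(r)-r$ is decreasing,
\[
 V(X_T)-V(v)\ge L\big(m(|v|)-c_0-|v|-\sqrt T\big)\ge L\big(l-c_0-\sqrt T\big),\qquad l:=m(r_0)-r_0 .
\]
Finally, $l\,(m(r_0)+r_0)=dT$ implies
\[
 \frac{1-\zeta}{1+\zeta}=\frac{l+c_0}{m(r_0)+r_0+c_0}\le\frac{(l+c_0)^2}{dT}.
\]
Thus $2Ll\ge\Psi(d,\varrho)-2Lc_0$. Inserting these bounds into \eqref{rev} proves the claim.
\end{proof}

For $\eta=0$ and $d\ge2$, we will use $\varrho=d^{-d/2}$, that is, $\zeta=d^{-1/2}$. Since $\sqrt{(1-\zeta)/(1+\zeta)}\ge1-\zeta$,
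\begin{equation}\label{zero}
 \Psi(d,d^{-d/2})\ge\Psi(d,0)-2L\sqrt T .
\end{equation}

\begin{rem}
The discontinuity of $h$ is inessential. For $\zeta=d^{-1/2}$ we have $r_0\ge\sqrt T$. Put $\delta=\min\{1,\sqrt T\}/d$ and replace $h$ by $\min\{\delta,(r_0+\delta-|x-y|)_+\}$. This function is $1$-Lipschitz and dominates $\delta h$, and the density grows by at most the factor $(1+1/d)^d\le e$. The proof of Proposition \ref{lower} runs the estimator only on $0$ and on maxima of test functions. So, for $q>2$, $\eta=0$ and large $d$, the cost is at least $c\,e^{2L\sqrt{dT}}/d$ even if all requirements are imposed only for $1$-Lipschitz $g\in\cG$.
\end{rem}

\subsubsection*{A dominating Gaussian measure}

The choice $\nu=P$ in Corollary \ref{slack} gives the exponent $L\sqrt{2T\log(1/\eta)}$, which is the limit of $\Psi(d,\eta)$ as $d\to\infty$. To reach $\Psi(d,\eta)$ we also adjust the variance of $\nu$. We follow Gross's method \cite{Gr} of differentiating a norm with a moving exponent. As in \cite{BBG}, the Gaussian reference measure moves too, and the logarithmic Sobolev inequality is used in its dimensional form.

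Let $\varphi_\sigma$ denote the centered Gaussian law with covariance $\sigma I_d$, and also its density. Gross's inequality states that a probability density $\mu$ satisfies
\begin{equation}\label{LSI}
 \mu\big(\log(\mu/\varphi_v)\big)\le\frac v2\,\mu\big(|\nabla\log(\mu/\varphi_v)|^2\big),\qquad v>0 .
\end{equation}

\begin{prop}\label{gauss}
Let $\eta\in[0,1)$ and $\Psi=\Psi(d,\eta)>4L^2T$. Then \eqref{dom} holds with $S_+=e^{\Psi+12L^2T}$ and a centered Gaussian measure $\nu$.
\end{prop}
\begin{proof}
Assume first that $\eta>0$. It suffices to treat $g\in\cG\cap C_b^3$ with $\inf g>0$, because such functions are dense in $\cG$ in $L^1(Q+\nu)$ for every $Q\in\mathcal Q$. Let $u$ solve \eqref{HJB}.

\emph{Step 1: parameters.} Put $\kappa=L\sqrt{T/(d(1-\zeta^2))}$. Then
\[
 \Psi=2\kappa d(1-\zeta),\qquad \kappa\Psi=\frac{2L^2T}{1+\zeta}\le2L^2T,\qquad\kappa<\frac12 .
\]
For $\Lambda>0$ and $0\le\lambda\le\lambda_*:=\Lambda(1-\zeta^2)$, define the following functions of $\lambda$:
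\[
 z=\sqrt{1-\frac\lambda\Lambda},\qquad\alpha=\frac{2\kappa z}{1+z},\qquad p=\frac1{1-\alpha},\qquad\sigma=\frac\lambda p,\qquad t=\int_0^\lambda(1-\kappa z)\,d\lambda' .
\]
Note that $z$ decreases from $1$ to $\zeta$ and that $0<\alpha\le\kappa$. As $t(\lambda_*)$ is proportional to $\Lambda$, we can fix $\Lambda$ by requiring $t(\lambda_*)=T$. Then $T\ge(1-\kappa)\lambda_*$, so
\begin{equation}\label{Lambda}
 L^2\Lambda\le\kappa^2d/(1-\kappa).
\end{equation}
With dots denoting derivatives in $\lambda$,
\begin{equation}\label{ode}
 \dot\alpha=-\frac{\kappa}{\Lambda z(1+z)^2}<0,\qquad\alpha+z^2\lambda\dot\alpha=\kappa z .
\end{equation}

\emph{Step 2: a differential inequality.} For $\lambda>0$, let
\[
 \Phi(\lambda)=\frac1p\log\int u(t,x)^p\varphi_\sigma(x)\,dx .
\]
This function is continuously differentiable, and $\Phi(0+)=\log Y(g)$. Let $\mu$ be the probability density proportional to $u^p\varphi_\sigma$, and put
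\[
 b=p\nabla\log u,\qquad H=\mu\big(\log(\mu/\varphi_\sigma)\big),\qquad I=\mu(|b|^2),\qquad m=\frac{\mu(|x|^2)}\sigma-d .
\]
By \eqref{HJB}, $\partial_t(u^p)=-\frac12\Delta_x(u^p)+u^p(\frac\alpha2|b|^2-L|b|)$ for fixed $p$. Moreover, $\partial_\sigma\varphi_\sigma=\frac12\Delta_x\varphi_\sigma$ and $\Delta_x\varphi_\sigma=\sigma^{-1}(|x|^2/\sigma-d)\varphi_\sigma$. Integrating by parts, and using $\dot p/p^2=\dot\alpha$ and $p\sigma=\lambda$, we obtain
\begin{equation}\label{dPhi}
 \dot\Phi=\dot\alpha H+\frac{\dot\sigma-\dot t}{2\lambda}\,m+\frac{\dot t}p\Big(\frac\alpha2I-L\mu(|b|)\Big).
\end{equation}

Another integration by parts gives $\mu(b\cdot x)=m$. Hence \eqref{LSI} with $v=z^2\sigma$ reads
\[
 H+d\log z+\frac{1-z^2}{2z^2}(m+d)\le\frac{z^2\sigma}2I+(1-z^2)m+\frac{(1-z^2)^2}{2z^2}(m+d),
\]
that is,
\begin{equation}\label{dimLSI}
 H\le\frac{z^2\sigma}2I+\frac{1-z^2}2\,m+\psi(z),\qquad\psi(z):=\frac d2\,(z^2-1-2\log z).
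\end{equation}
Since $\dot\alpha<0$, inserting \eqref{dimLSI} into \eqref{dPhi} gives a lower bound for $\dot\Phi$. We have $\dot\sigma-\dot t=\kappa z-\alpha-\lambda\dot\alpha$. By \eqref{ode}, the coefficients of $m$ and of $I$ in this lower bound are, respectively,
\[
 \frac{\kappa z-\alpha-z^2\lambda\dot\alpha}{2\lambda}=0\qquad\text{and}\qquad
 \frac{z^2\lambda\dot\alpha+(1-\kappa z)\alpha}{2p}=\frac{\kappa z}{2p^2}.
\]
Using $\dot t\le1$ and $\mu(|b|)\le\sqrt I$, we conclude that
\[
 \dot\Phi\ge\dot\alpha\,\psi(z)+\frac{\kappa z}{2p^2}I-\frac Lp\sqrt I\ge\dot\alpha\,\psi(z)-\frac{L^2}{2\kappa z}.
\]

\emph{Step 3: integration.} Let $\alpha_*=2\kappa\zeta/(1+\zeta)$ and $\sigma_*$ be the values of $\alpha$ and $\sigma$ at $\lambda_*$. We have $\psi(1)=0$ and $-\alpha\psi'(z)=2\kappa d(1-z)$. Integration by parts yields
\[
 -\int_0^{\lambda_*}\dot\alpha\,\psi(z)\,d\lambda=-\alpha_*\psi(\zeta)+\kappa d(1-\zeta)^2=\alpha_*\log\eta+\kappa d(1-\zeta).
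\]
By \eqref{Lambda},
\[
 \int_0^{\lambda_*}\frac{L^2}{2\kappa z}\,d\lambda=\frac{L^2\Lambda(1-\zeta)}\kappa\le\frac{\kappa d(1-\zeta)}{1-\kappa}.
\]
Take $\nu=\varphi_{\sigma_*}$. As $g^p\le g$, we have $\Phi(\lambda_*)\le(1-\alpha_*)\log\nu(g)$. Altogether,
\[
 \log Y(g)\le(1-\alpha_*)\log\nu(g)+\alpha_*\log\eta+\frac\Psi{1-\kappa}.
\]
Since $\alpha_*\le\kappa<1/2$,
\[
 \frac{\Psi}{(1-\kappa)(1-\alpha_*)}\le(1+6\kappa)\Psi\le\Psi+12L^2T=\log S_+ .
\]
Thus $Y(g)\le\eta^{\alpha_*}(S_+\nu(g))^{1-\alpha_*}\le\eta+S_+\nu(g)$.

As $\eta\downarrow0$, the variance $\sigma_*$ has a positive finite limit, so $\nu$ converges in total variation. This gives the case $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i) and (ii)]
In Model A, use the test family of Proposition \ref{modelA}. In Model B, use that of Proposition \ref{balls}, with $\varrho=\eta$ if $\eta>0$, and with $\varrho=d^{-d/2}$ and \eqref{zero} if $\eta=0$. In every case $S_-\ge cS-1$. For $\eta=0$ we also have $\log(1/\varrho)\le CD\log D$, so Proposition \ref{lower} gives (ii).

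In (i), the condition $S\ge1/\eps_0$ makes $S$ as large as we wish. If $N$ is the $q$-cost of an admissible estimator, Proposition \ref{lower} then excludes $N\le1$ and gives $cS\le\eps N+\sqrt N$. Hence $N\ge c\min\{S/\eps,S^2\}=cS/\eps$. The upper bound follows from Proposition \ref{upper} with $\eps/5$ in place of $\eps$, because Propositions \ref{modelA} and \ref{gauss} provide $S_+\le CS$.
\end{proof}

\section{Implementation}\label{sec impl}

The coins of Section \ref{sec upper} are easy to generate, since they only need Gaussian samples or, in Model A, independent increments with a bounded Gaussian reweighting. It remains to provide the estimator $\hat Y$. Plain nested simulation of a fixed number of Picard steps suffices. The argument is standard, cp.\ \cite{BD}, and we do not optimize the exponent.

\begin{proof}[Proof of Theorem \ref{main}(iv)]
We first show that Picard iteration converges uniformly in $D$ and $g$.

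In Model A, let $V_j=E_j[\beta_{j+1}Y_{j+1}]$, $V^0=0$, and
\[
 Y_j^k=E_j\Big[\xi+\Delta\sum_{i=j}^{J-1}G(V_i^{k-1})\Big],\qquad
 V_j^k=E_j\Big[\beta_{j+1}\Big(\xi+\Delta\sum_{i=j+1}^{J-1}G(V_i^{k-1})\Big)\Big].
\]
Put $y=Y^k-Y$, $v^k=V^k-V$ and $c_1=4\operatorname{Lip}(G)^2$. The inequalities of Bessel and Young give
\[
 (E_jy_{j+1})^2+\Delta|v_j^k|^2\le(1+\Delta)E_j[y_{j+1}^2],\qquad
 y_j^2\le(1+c_1\Delta)\Big((E_jy_{j+1})^2+\frac\Delta4|v_j^{k-1}|^2\Big).
\]
Let $\rho=(1+c_1\Delta)(1+\Delta)$ and $\|v\|^2=(1+c_1\Delta)\sum_j\rho^j\Delta\, E|v_j|^2$. Summing with the weights $\rho^j$ gives $y_0^2+\|v^k\|^2\le\frac14\|v^{k-1}\|^2$. The same computation for $Y$ itself gives $\|V\|^2\le\rho^J+\frac14\|V\|^2$. Hence $|Y_0^k-Y_0|\le C2^{-k}$.

In Model B, let $g\in\cG\cap C_b^3$ and $V(t,x)=\sqrt{T-t}\,\nabla u(t,x)$. Let $\chi$ be a standard normal vector. Independently, let $s$ have the arcsine law on $(t,T)$, and let $s'$ have density $(4T(T-s'))^{-1/2}$ on $(0,T)$. Duhamel's formula gives
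\begin{align*}
 V(t,x)&=E\Big[\Big(g(x+\sqrt{T-t}\,\chi)+\pi L\sqrt{T-t}\,\big|V(s,x+\sqrt{s-t}\,\chi)\big|\Big)\chi\Big],\\
 Y(g)&=E\Big[g(\sqrt T\chi)+2L\sqrt T\,\big|V(s',\sqrt{s'}\chi)\big|\Big].
\end{align*}
Since $|E[f(\chi)\chi]|\le\sup|f|$ in every dimension, the Picard iterates started from $V^0=0$ satisfy, by induction,
\[
 \sup_x|V^{k+1}-V^k|(t,x)\le\sqrt\pi\,\big(L\sqrt{\pi(T-t)}\big)^k\big/\Gamma\big(\tfrac{k+1}2\big).
\]
These bounds are summable, and the same estimate shows that bounded solutions are unique. So the corresponding approximations of $Y(g)$ converge uniformly in $d$ and $g$. The error bound extends to all of $\cG$, because $Y$ and each approximation are continuous under almost everywhere convergence in $\cG$.

In both models, then, some number $k$ of steps, depending on $\eps$ but not on $D$, achieves accuracy $\eps/2$. Each step, and the final evaluation, is the expectation of an expression involving one value of $g$ and at most $D$ values of the previous iterate. An error of at most $e$ in $L^2$ in each of these values of the iterate changes the expression by at most $CDe$ in $L^2$. With exact values, the expression at level $i$ has $L^2$-norm at most $(CD)^i$.

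Replace every expectation by an average of $n$ samples, with independent recursive calls. The worst-case $L^2$-errors satisfy $e_0=0$ and $e_i\le CDe_{i-1}+(CD)^i/\sqrt n$. Hence $e_{k+1}\le(k+1)(CD)^{k+1}/\sqrt n$, which is at most $\eps/2$ for some $n$ polynomial in $D$. The number of evaluations is at most $(2Dn)^{k+1}$.
\end{proof}

\end{document}
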